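# The Limits of Covert Pauli Shadow Tomography: How Much Can Public Multi-Copy Measurements Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the covert learning model of Anand, Caro, Karchmer and Mutreja, a learner combines private single-copy measurements of an unknown $n$-qubit state with multi-copy measurements whose descriptions and outcomes are public. On the states $(I\pm\alpha P)/2^n$, their protocol for Pauli shadow tomography hides the sign but reveals the Pauli operator $P$. We determine how much of a uniformly random $P$ can be hidden from a computationally unbounded eavesdropper. We show:

- Suppose a learner finds $P$ from $N$ public $c$-copy measurements and $K$ private single-copy measurements, interleaved adaptively. Then the eavesdropper can list $2^{O(c)}NK^4$ candidates that include $P$ with the learner's own success probability, up to any fixed additive constant. For constant $c$, a list of size $NK^{2+o(1)}$ suffices.
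- For identifying $P$ with $\alpha=1$, $c=2$, $N,K=\Omega(n)$ and $NK\le 2^n$, this list size is optimal up to a factor $n^3K^{o(1)}$.
- For $s\le n$, Pauli shadow tomography to accuracy $\varepsilon$ can hide $s-2$ bits of $P$ using $O(s/\varepsilon^4)$-copy public measurements, with no asymptotic increase in the total number of copies.

Consequently, for fixed $\varepsilon<1/2$ and $\alpha\ge2\varepsilon$, for $c\ge2$, and for a budget of $T\ge n^2$ copies, the optimal number of hidden bits is $\Theta(\min\{n,\,c+\log T\})$. Two-copy measurements suffice for learning, but hiding a constant fraction of $P$ at polynomial cost requires measuring $\Omega(n)$ copies at once.

## 1 Introduction

Measuring two copies of a quantum state jointly can be exponentially more informative than measuring them one at a time. The standard example is Pauli shadow tomography, the task of estimating all $4^n$ Pauli expectation values of an $n$-qubit state. At constant accuracy it takes $O(n)$ two-copy measurements [HKP21, CGY24, KGKB25] but $\Omega(2^n)$ single-copy measurements [CCHL21]. A laboratory without quantum memory can gain this advantage by sending measurement requests to a better equipped provider. The requests and their outcomes may then be overheard.

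**Covert Learning.** Anand, Caro, Karchmer and Mutreja [ACKM25], building on [CK21], model this situation with a public multi-copy measurement oracle and a private single-copy one. Their Proposition 4 solves Pauli shadow tomography by finding the magnitudes of the expectation values in public and their signs in private. They measure its privacy on the states

$$\rho_{b,P}=\frac{I+(-1)^b\alpha P}{2^n},\qquad b\in\{0,1\},\quad P\neq I\text{ a Pauli operator},\tag{1}$$

and prove that the bit $b$ stays hidden. These states also underlie the single-copy lower bound and its experimental demonstration [HBC+22].

**What Remains Exposed.** The sign is one of about $2n+1$ bits that describe $\rho_{b,P}$. The others, which are responsible for the exponential advantage, can be read off the public transcript.

The weakness of the private oracle does not by itself force this leak. With $O(n/\alpha^2)$ single copies one can find $P$ inside any commuting set, and such a set can contain $2^n-1$ candidates. A public measurement that reported only a random maximal commuting set containing $P$ would hide about $n$ bits. This leads to the question:

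> *How much of the Pauli operator can be hidden, and what public resources does hiding it require?*

### 1.1 Our Contributions

#### 1.1.1 The Model

We use the oracles and the guessing-probability notion of target-covertness from [ACKM25, Section 4]. A *$(c,N,K)$-learner* makes at most $N$ public measurements on $c$ copies each, and at most $K$ private measurements on one copy each. The measurements are arbitrary and may be chosen and ordered adaptively. The eavesdropper is computationally unbounded and sees the public measurements and their outcomes. A learner *hides $h$ bits* if, for uniformly random $(b,P)$ in (1), no eavesdropper guesses $P$ with probability above $2^{-h}$.

#### 1.1.2 New Covert Learning Results

Our main result is a limitation on all learners in this model.

**Theorem 1 (The Transcript Shortlists the Target, Informal).** *Fix $\gamma>0$. For every $(c,N,K)$-learner, an eavesdropper can compute a list of $O(32^cNK^4)$ Pauli operators such that, for uniformly random $(b,P)$, the learner outputs $P$ while the list misses $P$ with probability at most $\gamma$. For constant $c$, a list of size $NK^{2+o(1)}$ suffices.*

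In particular, no successful learner with polynomially many copies and $O(\log n)$-copy public measurements achieves a negligible guessing probability. The exponents of both $N$ and $K$ are optimal.

**Theorem 2 (A Matching Two-Copy Learner, Informal).** *Let $\alpha=1$, let $N,K\ge Cn$ for a sufficiently large constant $C$, and let $NK\le2^n$. Some $(2,N,K)$-learner identifies $\rho_{b,P}$ with probability $2/3$, while every eavesdropper guesses $P$ with probability $O(n^3/(NK^2))$.*

The exponential dependence on $c$ is also necessary. We show this with a protocol for the full tomography problem, on arbitrary states.

**Theorem 3 (Hiding the Pauli Operator in Shadow Tomography, Informal).** *Let $1\le s\le n$. Pauli shadow tomography to accuracy $\varepsilon<1/2$ can be solved with $O(n/\varepsilon^4)$ private copies while hiding $s-2$ bits of $P$ and all signs. The public cost is either $O(n/\varepsilon^4)$ copies measured $O(s/\varepsilon^4)$ at a time, or $O(2^sn/\varepsilon^4)$ copies measured two at a time.*

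The first variant has the same copy complexity as [ACKM25, Proposition 4]. Theorems 1 and 3 determine the optimal privacy up to a constant factor.

**Corollary 1 (Optimal Privacy).** *Fix $\varepsilon\in(0,1/2)$ and $\alpha\in[2\varepsilon,1]$. Let $n$ be sufficiently large, $c\ge2$ and $T\ge n^2$. Consider learners that solve Pauli shadow tomography with accuracy $\varepsilon$ and probability $2/3$, using at most $T$ copies in total and public measurements on at most $c$ copies. The largest number of bits such a learner can hide is*
$$\Theta\big(\min\{n,\;c+\log T\}\big).$$

#### 1.1.3 Proof Ideas

**The lower bound.** An entropy argument cannot prove Theorem 1, because a distribution spread over $2^n-1$ commuting operators is easy for the private oracle. We have to show that public measurements cannot move the posterior toward commuting sets without concentrating it.

We track the matrix of commutation signs, weighted by the posterior. Its operator norm bounds the information in a private measurement. The eavesdropper moves every candidate whose weight exceeds a threshold $\theta$ to its list. We prove that the matrix of the remaining candidates is likely to keep norm at most about $\sqrt{N\theta}$.

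The proof expands a trace moment of this matrix after one Bayesian update. Most terms are of order $\theta$, by a Bessel inequality. One kind of term can be of order $\sqrt\theta$, and we charge it to the quadratic variation of the weights, which is small over the whole protocol. As a result, $K$ private measurements cannot find an unlisted $P$ until $K\sqrt{N\theta}$ is about $1$.

**The protocols.** For Theorem 2, the public measurement reports only those Bell samples that commute with the first few reported ones. This shapes the remaining candidates into a union of few large commuting sets. For Theorem 3, the public measurement applies one random diagonal Clifford unitary to all its copies before Bell sampling, and does not report which one.

### 1.2 Related Work

**Covert Learning From Multi-Copy Measurements.** The closest earlier result is [ACKM25, Proposition 4], which hides signs and makes no claim about $P$. The impossibility result in that paper concerns an active adversary on a quantum channel and does not apply to classical transcripts. We know of no earlier limitation for public multi-copy and private single-copy measurements. The other worked example of this setting in [ACKM25] is stabilizer state learning. There, adaptive single-copy measurements have since been shown to achieve the optimal copy complexity [BEG+26], so the public oracle is not needed.

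**Few-Copy Measurements.** Likelihood ratios on learning trees are the standard tool for lower bounds on Pauli estimation [CCHL21, CGY24]. Chen, Gong and Ye characterize single-copy complexity through weighted sums of squared Pauli expectations. Our Lemma 2 is a weighted form of the Lovász-type bound on such sums [HO22, dGHG23]. Hierarchies in $c$ are known for the sample complexity of other tasks [NTGK25]. Our task is already easy at $c=2$, and the quantity that grows with $c$ is privacy.

**Posterior Truncation.** Lemma 1 is the orthogonality argument behind statistical query lower bounds [BFJ+94]. Discarding heavy posterior entries is an idea from time-space lower bounds for learning [Raz17, GRT18]. The new ingredient here is the control of the posterior's commutation spectrum in Lemmas 3 and 4.

### 1.3 Discussion and Outlook

All our guarantees are information-theoretic, and the eavesdropper of Theorem 1 takes time exponential in $n$. Our protocols rely on the convention of [ACKM25] that the eavesdropper sees a POVM and its outcome, but not the inside of the device. Theorem 1 remains true if the eavesdropper sees more.

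**Remaining gaps.** We prove that the exponent of $K$ is optimal only for the identification problem at $\alpha=1$. It may be smaller for $\alpha<1$ or for full tomography. We also do not determine how the constants in Corollary 1 depend on $\varepsilon$. Each jointly measured copy buys between $\Omega(\varepsilon^4)$ and $O(1)$ hidden bits.

## 2 Preliminaries

### 2.1 Notation

Let $d=2^n$ and $M=4^n-1$. Logarithms are base 2. We write $\|\cdot\|$ for the operator norm or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

We identify $\{I,X,Y,Z\}^{\otimes n}$ with the vectors $(x,z)\in\mathbb F_2^{2n}$. The symplectic form is $[(x,z),(x',z')]=x\cdot z'+x'\cdot z$, and $\perp$ refers to this form. With $\omega(P,Q)=(-1)^{[P,Q]}$, we have $PQ=\omega(P,Q)QP$.

*Bell sampling* measures two copies in the common eigenbasis of the operators $Q\otimes Q$. Its outcomes are $y\in\mathbb F_2^{2n}$. The eigenvalue of $Q\otimes Q$ on outcome $y$ is $e_y(Q)=(-1)^{[Q,y]+q(Q)}$, where $q(x,z)=x\cdot z$. Thus

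$$\Pr[y]=4^{-n}\sum_Qe_y(Q)\operatorname{tr}(Q\rho)^2,\qquad \mathbb E\,e_y(Q)=\operatorname{tr}(Q\rho)^2.\tag{2}$$

### 2.2 Oracles and Privacy

**Definition 1 (Learner).** Let $c,N,K\ge1$. A *$(c,N,K)$-learner* is a classical randomized algorithm that makes at most $N$ public and $K$ private queries, in any adaptive order. A public query is a POVM with finitely many outcomes, applied to at most $c$ fresh copies of $\rho$. A private query is such a POVM applied to one fresh copy. The *transcript* is the sequence of public POVMs and their outcomes.

**Definition 2 (Privacy).** Fix $\alpha\in(0,1]$ and run a learner on $\rho_{b,P}$, with $b$ and $P\ne I$ uniform. The learner *hides $h$ bits* if no function of the transcript equals $P$ with probability above $2^{-h}$.

In that case, a list of $L$ candidates computed from the transcript contains $P$ with probability at most $L2^{-h}$.

A learner solves *$(\varepsilon,\delta)$-Pauli shadow tomography* if, for every $\rho$, with probability at least $1-\delta$ it estimates all values $\operatorname{tr}(Q\rho)$ to within $\varepsilon$. We use the following known result.

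**Fact 1** ([ACKM25, Proposition 4], based on [CGY24, KGKB25])**.** *For $\varepsilon<1/2$, $(\varepsilon,\delta)$-Pauli shadow tomography can be solved by $O((n+\log(1/\delta))/\varepsilon^4)$ public Bell samples followed by $O((n+\log(1/\delta))/\varepsilon^4)$ private single-copy measurements.*

## 3 Protocols That Hide the Pauli Operator

### 3.1 Warmup: Two Copies and a Noiseless Signal

**Theorem 4 (Formal version of Theorem 2).** *Let $\alpha=1$ and $\delta\in(0,1)$. Let $s\ge0$ and $\kappa\ge2$ be integers with $s+\kappa\le n$. There is a $(2,N,K)$-learner with*
$$N=O\big(2^s(n+\log(1/\delta))\big),\qquad K=O\big(2^\kappa(n+\log(1/\delta))\big)$$
*that satisfies the following.*

- ***Completeness:*** *On every $\rho_{b,P}$, it outputs $(b,P)$ with probability at least $1-\delta$.*
- ***Privacy:*** *It hides $s+2\kappa-3$ bits.*

*Proof.* By (2), a Bell sample of $\rho_{b,P}$ is uniform on $\{y:[P,y]=q(P)\}$. As in [Mon17], adding two samples gives a uniform element of $P^\perp$.

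**Algorithm:**

1. Publicly take one Bell sample $y_0$.
2. Collect vectors $z_1,z_2,\dots$ as follows. Let $U$ be the span of the vectors collected so far. Let $R$ be the span of the first $s$ of them, or of all of them if there are fewer. Publicly query the POVM that takes a Bell sample $y$, reports $z=y+y_0$ if $z\in R^\perp\setminus U$, and reports "skip" otherwise.
3. Stop once $2n-s-2\kappa$ vectors have been collected. Abort if this takes more than $N$ public queries.
4. Partition $V=U^\perp$ into at most $2^\kappa+1$ commuting sets. For each set, privately measure $2n+1+\lceil\log(2/\delta)\rceil$ copies in a common eigenbasis. Output a non-identity operator whose observed eigenvalues all agree, together with that sign.

**Completeness:** At all times $R\subseteq U\subseteq R^\perp\cap P^\perp$. A query in Step 2 reports a vector with probability

$$\frac{|R^\perp\cap P^\perp|-|U|}{2^{2n-1}}\ \ge\ \frac{2^{2n-s-1}-2^{2n-s-2\kappa}}{2^{2n-1}}\ \ge\ 2^{-s-1}.\tag{3}$$

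By a Chernoff bound, the learner aborts with probability at most $\delta/2$.

Suppose it does not abort. Since $2n-s-2\kappa\ge s$, we have $\dim R=s$ and $\dim V=s+2\kappa$. Also $R\subseteq V\cap V^\perp$. Hence $V/(V\cap V^\perp)$ is symplectic of dimension $2\kappa'\le2\kappa$.

If $\kappa'=0$, then $V$ is commuting. Otherwise, identify the quotient with $\mathbb F_{2^{\kappa'}}^2$, with the trace of the determinant as its form. The $2^{\kappa'}+1$ lines through the origin are isotropic and cover it. Their preimages give the sets in Step 4.

The operator $P\in V$ always yields the eigenvalue $(-1)^b$. Every other $Q\ne I$ yields independent fair signs. By a union bound, Step 4 fails with probability at most $\delta/2$.

**Privacy:** Fix a transcript, aborted or not, with final subspaces $R$ and $V=U^\perp$. Its likelihood under a candidate $Q$ vanishes unless $Q\in V$ and $[Q,y_0]=q(Q)$.

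For candidates satisfying both conditions, $y_0$ and each reported vector contribute the same factor $2^{1-2n}$. By the left side of (3), the probability of each skip is the same for all candidates outside the value of $R$ at that time, and smaller for those inside. The subspaces $R$ are nested. So the likelihood is maximal on all of
$$\{Q\in V\setminus R:\ q(Q)+[Q,y_0]=0\}.$$
The polynomial $1+q(Q)+[Q,y_0]$ has degree at most two and is nonzero at $Q=0$. It is therefore nonzero on at least a quarter of $V$. The displayed set thus has at least $2^{s+2\kappa-2}-2^s\ge2^{s+2\kappa-3}$ elements, and no candidate has posterior probability above $2^{3-s-2\kappa}$. ∎

Theorem 2 follows by taking $2^s=\Theta(N/n)$ and $2^\kappa=\Theta(K/n)$.

### 3.2 Masked Bell Sampling for Arbitrary States

**Theorem 5 (Formal version of Theorem 3).** *Let $1\le s\le n$, $\varepsilon\in(0,1/2)$, $\delta\in(0,1)$ and $T_0=(n+\log(1/\delta))/\varepsilon^4$. There are learners that use $O(T_0)$ private copies and, respectively,*

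*(a) $O(T_0)$ public copies, measured at most $2\lceil16(s+2)/\varepsilon^4\rceil$ at a time;*

*(b) $O(2^sT_0)$ public copies, measured two at a time.*

*Both satisfy the following.*

- ***Completeness:*** *They solve $(\varepsilon,\delta)$-Pauli shadow tomography.*
- ***Privacy:*** *They hide $s-2$ bits for every $\alpha\in(0,1]$. On every $\rho$, the law of the transcript depends only on the magnitudes $|\operatorname{tr}(Q\rho)|$.*

*Proof.* Let $\mathcal Z$ be the group of $Z$-strings supported on the first $s$ qubits, and call its cosets *cells*. Since $[(x,z),(x,z')]=x\cdot z+x\cdot z'$, each cell splits into at most two commuting sets.

For a symmetric matrix $\Gamma\in\mathbb F_2^{s\times s}$, let
$$U_\Gamma=\prod_iS_i^{\Gamma_{ii}}\prod_{i<j}\mathrm{CZ}_{ij}^{\Gamma_{ij}},$$
where $S$ is the phase gate. Up to sign, conjugation by $U_\Gamma$ maps $(x,z)$ to $(x,z+(\Gamma\bar x,0))$, where $\bar x$ consists of the first $s$ bits of $x$. This action permutes each cell. It is transitive on cells with $\bar x\ne0$, because $\Gamma\mapsto\Gamma\bar x$ is then surjective.

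A *masked query with $r$ pairs* is the POVM that draws a uniform $\Gamma$, applies $U_\Gamma$ to all $2r$ copies, takes $r$ Bell samples, and reports only the samples.

**Algorithm:** Let $\eta=\min\{\delta/2,4^{-n}\}$.

1. Make $N_0$ masked queries and use them to flag some of the cells other than $\mathcal Z$.
2. If at most one cell is flagged, estimate all operators in that cell and in $\mathcal Z$ privately, with failure probability $\delta/2$. Output $0$ for all other operators.
3. Otherwise, run the protocol of Fact 1 with failure probability $\delta/2$.

Call a cell *heavy* if it contains a $Q$ with $|\operatorname{tr}(Q\rho)|>\varepsilon$. We give flagging rules for which each of the following holds with probability at least $1-\eta$.

- (F1) On any $\rho$, every heavy cell other than $\mathcal Z$ is flagged.
- (F2) On $\rho_{b,P}$, no cell other than $P+\mathcal Z$ is flagged.

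**Flagging in case (a):** Take $r=\lceil16(s+2)/\varepsilon^4\rceil$. A query votes for a cell if, for some member $Q$, the average of $e_y(Q)$ over its $r$ samples is at least $\varepsilon^2/2$.

Condition on $\Gamma$, and consider a cell that is heavy or on which all expectation values vanish. By (2) and Hoeffding's inequality, the vote on this cell is wrong with probability at most $2^se^{-r\varepsilon^4/8}\le e^{-s}/4$. Flag by majority. The majority is wrong with probability at most
$$2^{N_0}(e^{-s}/4)^{N_0/2}=e^{-sN_0/2}.$$
So $N_0=\lceil(2/s)\ln(4^n/\eta)\rceil$ gives (F1) and (F2), using $2rN_0=O(T_0)$ copies.

**Flagging in case (b):** Take $r=1$. For a cell $\mathcal C=Q_0+\mathcal Z$, put $W=2^{-s}\sum_{Q\in\mathcal C}e_y(Q)$. This is the measured value of the observable
$$2^{-s}\sum_{Q\in\mathcal C}Q\otimes Q=(Q_0\otimes Q_0)\,\Pi,\qquad\Pi=2^{-s}\sum_{Q\in\mathcal Z}\omega(Q_0,Q)\,Q\otimes Q.$$
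Since $\Pi$ is a projector, $W\in\{0,\pm1\}$. Moreover,
$$\mathbb EW=2^{-s}\sum_{Q\in\mathcal C}\operatorname{tr}(Q\rho)^2,\qquad\mathbb E|W|\le2^{-s}\sum_{Q\in\mathcal Z}\operatorname{tr}(Q\rho)^2.$$
Flag $\mathcal C$ if the empirical mean of $W$ is at least $\varepsilon^22^{-s-1}$, or if that of $|W|$ is at least $3\cdot2^{-s}$. There are three cases to check.

- A heavy cell with $\mathbb E|W|\ge4\cdot2^{-s}$ meets the second condition, by a Chernoff bound.
- Any other heavy cell has $\operatorname{Var}W\le4\cdot2^{-s}$ and meets the first condition, by Bernstein's inequality.
- On $\rho_{b,P}$, a cell containing neither $I$ nor $P$ has $\mathbb EW=0$ and $\mathbb E|W|\le2\cdot2^{-s}$. It meets neither condition, by the same two bounds.

Each statement fails with probability at most $2\exp(-\Omega(N_0\varepsilon^42^{-s}))$. So $N_0=O(2^sT_0)$ suffices.

**Completeness:** Under (F1), the zeros in Step 2 are accurate. That step measures at most three commuting sets, which takes $O((s+\log(1/\delta))/\varepsilon^2)$ private copies. Step 3 is covered by Fact 1. The total failure probability is at most $\eta+\delta/2\le\delta$.

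**Privacy:** All public queries precede all private ones. By (2), the law of the transcript depends only on the magnitudes $|\operatorname{tr}(Q\rho)|$.

On $\rho_{b,P}$, the law of Step 1 depends only on the orbit of $P$ under the masks. There are at most $4^n2^{-s}$ orbits with $\bar x\ne0$, and at most as many with $\bar x=0$. Within one orbit, the success probabilities of a guess based on Step 1 sum to at most one. By (F2), Step 3 runs with probability at most $4^{-n}$. The guessing probability is therefore at most
$$\frac{2\cdot4^n2^{-s}}{M}+4^{-n}\le2^{2-s}.\qquad∎$$

## 4 Every Successful Learner Leaks a Short List

**Theorem 6 (Formal version of Theorem 1).** *There is an absolute constant $C$ such that the following holds. Let $\alpha\in(0,1]$, $\gamma\in(0,1)$, and let $k\ge2$ be an integer. For all $n,c,N,K$, there is a map from transcripts to lists of at most*
$$L=C\,k^2\,2^{(2k+1)c}\,\gamma^{-10}\,N\,K^{2+2/(k-1)}$$
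*Pauli operators such that, for every $(c,N,K)$-learner run on a uniformly random $\rho_{b,P}$,*
$$\Pr[\text{the learner outputs }P\text{ and }P\text{ is not on the list}]\le\gamma.$$

The choice $k=2$ gives $L=O(32^c\gamma^{-10}NK^4)$. For constant $c$ and $\gamma$, the choice $k=2+\lceil\sqrt{\log K}\rceil$ gives $L=O(NK^2)\cdot2^{O(\sqrt{\log K})}$.

Throughout this section, $B=2^c$, $a\in\{\alpha,-\alpha\}$, and $Q,Q'$ range over the $M$ non-identity Pauli operators.

### 4.1 The Information in One Measurement

Suppose a POVM is applied to $c$ copies of $I/d$, and the observed outcome has POVM element $E$. Put $\sigma=E/\operatorname{tr}E$. This random state satisfies $\mathbb E\sigma=I/d^c$. The likelihood ratio of the outcome for the state $(I+aQ)/d$ is

$$\ell(Q)=\operatorname{tr}\big[\sigma(I+aQ)^{\otimes c}\big].\tag{4}$$

Write $\xi=\ell-1$. Then $0\le\ell\le B$, $|\xi|\le B-1$ and $\mathbb E\xi=0$.

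**Lemma 1 (Bessel inequality).** *For every real vector $v$, we have $\mathbb E\big(\sum_Qv(Q)\xi(Q)\big)^2\le B\|v\|^2$.*

*Proof.* The operators $(I+aQ)^{\otimes c}-I$ are orthogonal under the normalized trace inner product. Each has squared norm $(1+a^2)^c-1\le B$. Let $H$ be their linear combination with coefficients $v$. Then
$$\mathbb E\,(\operatorname{tr}\sigma H)^2\le\mathbb E\operatorname{tr}(\sigma H^2)=\operatorname{tr}(H^2)/d^c\le B\|v\|^2.\qquad∎$$

For nonnegative weights $p$, define the real symmetric *commutation matrix*
$$A(p)_{QQ'}=\sqrt{p(Q)p(Q')}\;\omega(Q,Q').$$
Note that $\operatorname{tr}A(p)^2=\big(\sum_Qp(Q)\big)^2$.

**Lemma 2 (Uncertainty relation; compare [HO22, dGHG23]).** *Every $n$-qubit state $\sigma$ satisfies $\sum_Qp(Q)\operatorname{tr}(\sigma Q)^2\le\|A(p)\|$.*

*Proof.* Let $\Delta$ be the left side. Put $r_Q=\operatorname{tr}(\sigma Q)$, $H=\sum_Qp(Q)r_QQ$ and $u_Q=\sqrt{p(Q)}\,r_Q\,Q\sqrt\sigma$. Then $\sum_Q\|u_Q\|_F^2=\Delta$. Using $QQ'=\omega(Q,Q')Q'Q$,
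$$\Delta^2=(\operatorname{tr}\sigma H)^2\le\operatorname{tr}(\sigma H^2)=\sum_{Q,Q'}A(p)_{QQ'}\operatorname{tr}(u_{Q'}^\dagger u_Q)\le\|A(p)\|\,\Delta.\qquad∎$$

### 4.2 One Public Measurement Barely Changes the Spectrum

Products of vectors, such as $p\ell$, are taken entrywise.

**Lemma 3 (Spectral drift).** *Suppose $\max_Qp(Q)\le\theta$ and $\sum_Qp(Q)\le2$. Let $A=A(p)$, $\Phi=\operatorname{tr}A^{2k}$ with $k\ge2$, and $g^2=B\,\mathbb E\|p\xi\|^2$. For every $c$-copy POVM,*
$$\mathbb E\operatorname{tr}A(p\ell)^{2k}\le\Phi+2k\,g\,\|A\|^{k-1}\Phi^{1/2}+16k\,B^{2k+1}\theta\,\Phi^{\frac{k-2}{k-1}}.$$

*Proof.* Let $\Xi=\operatorname{diag}(\xi)$. By cyclicity, $\operatorname{tr}A(p\ell)^{2k}=\operatorname{tr}\big((I+\Xi)A\big)^{2k}$. Expand this product according to the set $J\subseteq\mathbb Z_{2k}$ of positions at which $\Xi$ is chosen. The empty set contributes $\Phi$. Singletons have mean zero.

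**Two adjacent positions.** There are $2k$ such sets, and each contributes $\operatorname{tr}(\Xi A\Xi A^{2k-1})$. Let $G=\mathbb E\,\xi\xi^\top$. Then $\mathbb E\,\Xi A\Xi$ is the entrywise product $G\circ A$. Lemma 1 gives $0\preceq G\preceq BI$, and hence $G^2\preceq BG$. Using $2p(Q)p(Q')\le p(Q)^2+p(Q')^2$,
$$\|G\circ A\|_F^2=\sum_{Q,Q'}p(Q)p(Q')G_{QQ'}^2\le\sum_Qp(Q)^2(G^2)_{QQ}\le B\sum_Qp(Q)^2G_{QQ}=g^2.$$
Each such set therefore contributes at most $g\|A^{2k-1}\|_F\le g\|A\|^{k-1}\Phi^{1/2}$ in expectation.

**All other sets.** Let $j=|J|\ge2$. The term has the form
$$\operatorname{tr}\big(\Xi A^{n_1}\Xi A^{n_2}\cdots\Xi A^{n_j}\big),\qquad n_r\ge1,\quad\textstyle\sum_rn_r=2k.$$
Since $J$ is not an adjacent pair, every $n_r$ is at most $2k-2$.

Write $A=\sum_i\mu_iv_iv_i^\top$ with orthonormal real $v_i$ and $|\mu_1|\ge|\mu_2|\ge\cdots$. Expand each of the $j$ powers of $A$ in this basis. Group the resulting index tuples by their smallest index $i$ and the first position $r$ at which it occurs. With positions read cyclically, the group $(i,r)$ sums to
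$$\mu_i^{n_r}\;v_i^\top\,\Xi\,A_{r+1}^{n_{r+1}}\,\Xi\cdots\Xi\,A_{r-1}^{n_{r-1}}\,\Xi\,v_i.$$
Here $A_{r'}$ is $A$ restricted to the indices greater than $i$ if $r'<r$, and to the indices at least $i$ if $r'>r$. In both cases $\|A_{r'}\|\le|\mu_i|$ and $\|A_{r'}\Xi v_i\|\le\|A\Xi v_i\|$.

There are $2k-n_r\ge2$ restricted factors. Attach the first and the last to the outer vectors $\Xi v_i$, and bound everything else in operator norm. The group sum is then at most
$$|\mu_i|^{2k-2}(B-1)^{j-2}\,\|A\Xi v_i\|^2$$
in absolute value. Applying Lemma 1 to each coordinate of $A\Xi v_i$ gives
$$\mathbb E\|A\Xi v_i\|^2\le B\sum_{Q,Q'}p(Q')\,p(Q)\,v_i(Q)^2\le2B\theta.$$

Now sum over $i$, over the at most $2k$ values of $r$, and over $J$. Since $B-1\ge1$ and $\sum_J(B-1)^{|J|}=B^{2k}$, these sets contribute at most $4kB^{2k+1}\theta\operatorname{tr}A^{2k-2}$ in total. Finally, Hölder's inequality gives
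$$\operatorname{tr}A^{2k-2}\le(\operatorname{tr}A^2)^{\frac1{k-1}}\,\Phi^{\frac{k-2}{k-1}}\le4\,\Phi^{\frac{k-2}{k-1}}.\qquad∎$$

### 4.3 The Eavesdropper

Set

$$\lambda=\frac{\gamma^2}{6K},\qquad u=\frac{\gamma^2}{18},\qquad\theta=\frac{u\,\lambda^{2k/(k-1)}}{48k^2B^{2k+1}N}.\tag{5}$$

If $\theta<1/M$, the eavesdropper lists all $M<1/\theta$ operators. Assume from now on that $\theta\ge1/M$. The eavesdropper runs the following procedure for $a=\alpha$ and for $a=-\alpha$, and outputs the union of the two lists.

**Algorithm (Shortlist).** Start with an empty list and weights $w(Q)=1/M$. For each public outcome, in order:

1. Multiply the weight of every unlisted $Q$ by the ratio $\ell(Q)$ from (4). Listed weights stay fixed.
2. If the total weight, listed and unlisted, exceeds $2$, halt.
3. Otherwise, add every $Q$ with $w(Q)>\theta$ to the list.

Each list has at most $2/\theta$ entries. Since $2k/(k-1)\le4$, the total $4/\theta$ is at most $L$ for a suitable constant $C$.

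For the analysis, fix $b$, set $a=(-1)^b\alpha$, and fix the learner's coins. The learner is now a finite decision tree. Pad it with trivial POVMs so that it makes exactly $N$ public queries. Let $\mathbb P_0$ be the experiment in which all queries are answered using $I/d$.

Let $w_t$ be the weights after $t$ public queries, and let $m_t=\sum_Qw_t(Q)$. Let $p_t$ be $w_t$ with its listed entries set to zero. Define
$$\tau=\min\{t:\ m_t>2\ \text{ or }\ \|A(p_t)\|>\lambda\},$$
with $\tau=\infty$ if there is no such $t\le N$. In the analysis we freeze $w_t$, $m_t$ and $p_t$ from time $\tau$ on.

Under $\mathbb P_0$, each $w_t(Q)$ is a martingale. Here the past at time $t$ includes all private outcomes that precede public query $t+1$. We always have $w_t(Q)\le B\theta$. For $t<\tau$, the weights $p_t$ satisfy the hypotheses of Lemma 3, and $w_{t+1}-w_t=p_t\xi$.

The full $4^n\times4^n$ matrix $\omega$ has orthogonal rows, so its norm is $2^n$. Hence

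$$\|A(p_0)\|^2\le4^n/M^2\le2\theta\le\lambda^2.\tag{6}$$

In particular, $\tau\ge1$.

**Lemma 4 (Stopping is rare).** $\mathbb E_0\big[m_N\,\mathbf 1\{\tau\le N\}\big]\le4BN\theta+2u$.

*Proof.* **The total weight.** For $t<\tau$, Lemma 1 bounds the conditional variance of $m_{t+1}$ by $B\|p_t\|^2\le2B\theta$. So $\mathbb E_0(m_N-1)^2\le2BN\theta$. Since $m\le2(m-1)^2$ for $m\ge2$,
$$\mathbb E_0\big[m_N\mathbf 1\{m_N>2\}\big]\le4BN\theta.$$
If $\tau\le N$ and $m_N\le2$, then $\|A(p_N)\|>\lambda$. It remains to show that $\mathbb P_0[\|A(p_N)\|>\lambda]\le u$.

**The norm.** Let $\Phi_t=\operatorname{tr}A(p_t)^{2k}$ and $F=\max_{t\le N}\mathbb E_0\Phi_t$. Listing replaces the commutation matrix by a compression, which cannot increase $\Phi_t$. Lemma 3 therefore bounds each step before $\tau$.

Let $g_t$ be the quantity $g$ for the step from $t$ to $t+1$, with $g_t=0$ for $t\ge\tau$. Martingale increments are orthogonal, so
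$$\sum_{t<N}\mathbb E_0g_t^2=B\sum_{t<N}\mathbb E_0\|w_{t+1}-w_t\|^2\le B\,\mathbb E_0\|w_N\|^2\le B^2\theta\,\mathbb E_0m_N=B^2\theta.$$
Two applications of Cauchy–Schwarz give $\sum_{t<N}\mathbb E_0\big[g_t\Phi_t^{1/2}\big]\le B\sqrt{N\theta F}$. Sum Lemma 3 over time, using $\|A(p_t)\|\le\lambda$ for $t<\tau$ and Jensen's inequality for the last term:
$$F\le\Phi_0+2kB\lambda^{k-1}\sqrt{N\theta F}+16kB^{2k+1}N\theta\,F^{\frac{k-2}{k-1}}.$$

One of the three terms is at least $F/3$. Also, (6) and $\operatorname{tr}A(p_0)^2=1$ give $\Phi_0\le(2\theta)^{k-1}$. Thus
$$F\le\max\Big\{3(2\theta)^{k-1},\ \ 36k^2B^2N\theta\,\lambda^{2k-2},\ \ \big(48kB^{2k+1}N\theta\big)^{k-1}\Big\}.$$
By (5), the first and third entries are at most $u^{k-1}\lambda^{2k}$, and the second is at most $u\lambda^{2k}$. So $F\le u\lambda^{2k}$. Markov's inequality applied to $\Phi_N\ge\|A(p_N)\|^{2k}$ completes the proof. ∎

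### 4.4 Private Measurements Cannot Find an Unlisted Operator

*Proof of Theorem 6.* Call $Q$ *live* at a point of the execution if $Q$ is unlisted and time $\tau$ has not been reached.

At a node $v$ where the learner makes a private query, let $\ell_v(Q)=1+a\operatorname{tr}(\sigma Q)$ be the likelihood ratio of the outcome. Put $\chi_v(Q)=\mathbb E_0[(\ell_v(Q)-1)^2\mid v]$. This number is determined before the query is answered. Write $w_v$ for the weights at $v$. Lemma 2 gives

$$\sum_{Q\text{ live at }v}w_v(Q)\chi_v(Q)\le\lambda.\tag{7}$$

Say that an *alarm* is raised if one of the following happens.

1. $P$ is live when the $\tau$-th public query is asked, where $\tau\le N$.
2. While $P$ is live, the learner asks a private query that takes the running sum of the values $\chi_v(P)$ above $1$.
3. The learner outputs $P$ while $P$ is live.

If the learner outputs $P$ and $P$ is never listed, then condition 1 or 3 holds. It therefore suffices to bound the probability of an alarm in the real experiment.

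**A hybrid without private information.** In experiment $\mathbb P_1$, draw $P$ uniformly. Answer public queries using $\rho_{b,P}$ while $P$ is live, and using $I/d$ afterwards. Answer all private queries using $I/d$. For every node $v$,
$$\mathbb P_1[P=Q\text{ and }v\text{ is reached}]=\mathbb P_0[v\text{ is reached}]\;w_v(Q).$$
This identity bounds the three conditions under $\mathbb P_1$.

- Condition 1 has probability at most $\mathbb E_0[m_N\mathbf 1\{\tau\le N\}]\le4BN\theta+2u$, by Lemma 4.
- By (7), the sum of $\chi_v(P)$ over the private queries made while $P$ is live has mean at most $K\lambda$. So condition 2 has probability at most $K\lambda$.
- Each leaf names one operator, and a live operator has weight at most $\theta$. So condition 3 has probability at most $\theta$.

By (5), $4BN\theta+\theta\le u$. Hence $\mathbb P_1[\text{alarm}]\le3u+K\lambda=\gamma^2/3$.

**Restoring the private oracle.** Experiment $\mathbb P_2$ differs from $\mathbb P_1$ in one respect. A private query is answered using $\rho_{b,P}$ if $P$ is live and the running sum, including this query, is at most $1$.

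The real experiment and $\mathbb P_2$ evolve identically until an alarm is raised or $P$ is listed. No new alarm can be raised after $P$ is listed. The two experiments therefore have the same alarm probability.

The density of $\mathbb P_2$ with respect to $\mathbb P_1$ is $D=\prod_v\ell_v(P)$, where the product runs over the private queries just described. Under $\mathbb P_1$, each factor $\ell_v(P)^2/(1+\chi_v(P))$ has conditional mean one. So
$$\mathbb E_1\frac{D^2}{\prod_v(1+\chi_v(P))}=1.$$
The denominator is at most $e$, so $\mathbb E_1D^2\le e$. By Cauchy–Schwarz,
$$\mathbb P_2[\text{alarm}]\le\sqrt{e\;\mathbb P_1[\text{alarm}]}\le\gamma.$$
The eavesdropper uses neither $b$ nor the learner's coins. Averaging over them proves the theorem. ∎

### 4.5 Applications

*Proof of Corollary 1.* Given a tomography learner, output the non-identity operator whose estimate exceeds $\varepsilon$ in absolute value, if there is exactly one. For $\alpha>2\varepsilon$, this rule finds $P$ with probability at least $2/3$. Its success probability is continuous in $\alpha$, because the learner uses at most $T$ copies. The bound therefore also holds at $\alpha=2\varepsilon$, the value used in [ACKM25].

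Apply Theorem 6 with $k=2$, $\gamma=1/3$ and $N=K=T$. A random entry of the list equals $P$ with probability at least $1/(3L)$. So at most $5c+5\log T+O(1)$ bits are hidden. Trivially, at most $2n$ bits are hidden.

For the converse, first suppose $c\le\log T$. Use Theorem 5(b) with $s=\min\{n,\lfloor\tfrac13\log T\rfloor\}$. It consumes $O(nT^{1/3})\le T$ copies for large $n$. If instead $c>\log T$, use Theorem 5(a) with $s=\min\{n,\lfloor c\varepsilon^4/32\rfloor-3\}$. It measures at most $c$ copies at a time and consumes $O(n)\le T$ copies. In both cases $s-2=\Omega(\min\{n,c+\log T\})$. ∎

Theorems 4 and 6 give the sharper statement for two copies.

**Corollary 2 (Optimal Two-Copy Tradeoff).** *Let $\alpha=1$, let $N,K\ge Cn$ for a sufficiently large constant $C$, and let $NK\le2^n$. Among $(2,N,K)$-learners that output $P$ with probability at least $2/3$, the optimal guessing probability $\delta_p$ satisfies*
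$$\frac{2^{-O(\sqrt{\log K})}}{NK^2}\ \le\ \delta_p\ \le\ \frac{O(n^3)}{NK^2}.$$

**Remark (Pauli channels).** Process learning is proposed in [ACKM25, Section 4.3] as a further use of the two-stage template, and Theorem 6 limits it too. Consider the channels
$$\Lambda_{b,P}(X)=\big(\operatorname{tr}(X)\,I+(-1)^b\alpha\operatorname{tr}(PX)\,P\big)/d.$$
Let a public query measure $c$ copies of the Choi state $(I+(-1)^b\alpha P^\top\otimes P)/d^2$. Let a private query prepare an $n$-qubit state $\psi$, apply the channel once, and measure.

Lemma 1 holds with $Q^\top\otimes Q$ in place of $Q$. The private likelihood ratio is $1+a\operatorname{tr}(Q\psi)\operatorname{tr}(Q\sigma)$, so (7) holds as well. With the completely depolarizing channel as the reference, the rest of the proof is unchanged and gives the same list size.
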